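# Dense minimum-cost flow in $O(n^2\log\log n)$ word operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute an exact minimum-cost flow in $O(n^2\log\log n)$ word operations on directed graphs with $n$ vertices, no parallel arcs, and polynomially bounded integer data. For $m$ arcs the bound is $O(m\log(2n^2\log n/m)+n^{2-\epsilon})$, where $\epsilon>0$ is absolute. The algorithm is randomized, meets this bound on every run, and returns a verified answer with high probability. The best previous dense bound was $n^2\log n\,(\log\log n)^{O(1)}$. For polynomially bounded integer data we also give two deterministic bounds: $O(m\log n+n^{2-\epsilon})$ for minimum-cost flow, and $O(n^2\log\log n)$ for the assignment problem. The main tool is a deterministic interior-point procedure that halves the barrier parameter in $O(m+n^{2-\epsilon})$ operations.

## 1 Main result

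Throughout, $\epsilon>0$ is a small absolute constant and $C_0,c_0>0$ are arbitrary constants.

**Theorem 1.1.** *Consider a directed graph with $n\ge2$ vertices and $m\ge1$ arcs in which*

- *no two arcs have the same tail and head, and*
- *all lower bounds, upper bounds, costs, and demands are integers in $[-n^{C_0},n^{C_0}]$.*

*A randomized algorithm in the model of Section 1.2 always stops within*
$$O\Big(m\log\frac{2n^2\log n}{m}+n^{2-\epsilon}\Big)\subseteq O(n^2\log\log n)$$
*word operations. With probability at least $1-n^{-c_0}$ it outputs*

- *an integral minimum-cost flow and integer potentials proving its optimality, or*
- *a certificate of infeasibility.*

*Otherwise it outputs FAIL. It never outputs a wrong answer.*

**Theorem 1.2.** *For the inputs of Theorem 1.1, a deterministic algorithm computes the same certified output in $O(m\log n+n^{2-\epsilon})$ word operations.*

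**Corollary 1.3.** *For even $n$ and integer costs in $[-n^{C_0},n^{C_0}]$ on $K_{n/2,n/2}$, a deterministic algorithm finds a minimum-cost perfect matching and an optimal integer dual in $O(n^2\log\log n)$ word operations.*

### 1.1 Earlier bounds

The closest result is Stepin's randomized $n^2\log n\,(\log\log n)^{O(1)}$ bound for the same inputs, outputs, and machine [Ste26]. Theorem 1.1 removes its factor $\log n$, and Theorem 1.2 improves on it without randomness.

Other randomized bounds are $\widetilde O(m+n^{3/2})$ [BLL+21] and Wice's recent $\widetilde O(m+n)$ [Wic26], where $\widetilde O$ hides powers of $\log n$. The almost-linear bound $m^{1+o(1)}$ of [CKL+22] was made deterministic in [BCP+23, BCK+24]. A combinatorial $n^{2+o(1)}$ algorithm appears in [HJS26].

On dense graphs, Theorem 1.1 remains a factor $\log\log n$ above the input size. Our $\epsilon$ is tiny and our constants are large.

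### 1.2 Machine model and notation

We use the word RAM of [Ste26], with $O(\log n)$-bit words, standard integer arithmetic, and random words. A table of size $\sqrt n$ and $O(1)$ Newton steps give leading bits and square roots in constant time. Roundings of integer parameters are suppressed, and $n$ is assumed large. A quantity is *negligible* if it is below $n^{-A}$ for a constant $A$ that we may choose as large as needed.

The incidence matrix $B$ has $-1$ at tails and $+1$ at heads. After shifting lower bounds, a flow is feasible if $B^Tf=b$ and $0\le f\le u$. It is *interior* if it is at distance $n^{-O(1)}$ from every bound. Potentials $y$ have *tensions* $t=By$ and reduced costs $s=c-t$. For feasible $f$,
$$\operatorname{gap}(f,y)=\sum_e\big[f_e(s_e)_++(u_e-f_e)(-s_e)_+\big]=c^Tf-\Big(b^Ty-\sum_eu_e(-s_e)_+\Big).$$
The last bracket is the *dual value* of $y$.

We use three published tools.

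**(A) Exact flow** [BCP+23, Theorem 1.1]. Minimum-cost flow on $m$ arcs, with integer data of polylogarithmic bit length, takes deterministic time $m^{1+o(1)}$.

**(B) Dynamic min-ratio cuts** [BCK+24, Definition 5.2 and Theorem 5.4], in rescaled form. A deterministic structure maintains a graph on $N$ vertices with capacities $\hat u_e$, a gradient $G\perp\mathbf 1$, and potentials $y$, all of polylogarithmic bit length. It supports edge insertions and deletions, transfers of gradient between two vertices, and potential queries. It holds a cut $S$ and a number $U\ge\hat u(\partial S)$ with
$$\frac{G(S)}U\le\frac1\kappa\min_{\Delta}\frac{G^T\Delta}{\sum_e\hat u_e|(B\Delta)_e|},\qquad\kappa=N^{o(1)}.$$
For a fixed $\xi>0$, a *toggle* adds $\xi/U$ to $y$ on $S$. It reports every edge for which $\hat u_et_e$ has changed by $\xi$ since its insertion or last report. The amortized time and number of reports per operation are $N^{o(1)}$.

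**(C) Expander decomposition** [SW19]. For a graph with $m$ edges, loops allowed, a randomized $\widetilde O(m/\phi)$-time algorithm finds, with high probability, a vertex partition cutting $\widetilde O(\phi m)$ edges. Each part has conductance at least $\phi$, with volumes measured by the original degrees.

### 1.3 The algorithm and its three parts

1. *Center (Section 3).* We follow targets for the square roots of the complementarity products, as in [JRTV96]. As in robust interior-point methods [BLL+21], arcs that move little are not examined. Here they are grouped into constant-size bicliques, each replaced by a sparse graph, recursively. The replacement arcs carry the flow and also signal when an original arc is needed again. Tool (B) runs only after the graph has shrunk polynomially. It is used as a black box, as in [Li26].

2. *Compress (Section 4).* Arcs far from capacity are merged through auxiliary vertices. This is a weighted form of Feder–Motwani compression [FM95], with costs split into a row part and a shared part in the spirit of [Fre76].

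3. *Sample (Section 5).* The other arcs are replaced by a uniform sample, in the spirit of [Kar99]. Only this part is randomized.

### 1.4 Where the double logarithm comes from

For $m=\Theta(n^2)$, each reduced cost is kept to $O(\log\log n)$ bits. Hence $k=\Theta(\log n/\log\log n)$ arcs can be merged into one, and the $O(\log n)$ halvings cost $O(m/k)$ each. Keeping the rounded costs current takes $O(\log\log n)$ levels of precision, each costing $O(m)$ over the whole run.

## 2 States and blocks

Each arc $e$ has two *sides* $e^-$ and $e^+$. Let $x_{e^-}$ and $x_{e^+}$ be the distances from its flow to its lower and upper bound. A *state* consists of a feasible flow, potentials, and *slacks* $z\ge0$ with $z_{e^-}-z_{e^+}=s_e$. Side $i$ has *value* $v_i=\sqrt{x_iz_i}$, and $\|v\|^2$ is the *total* of the state. The total is at least the gap, with equality when $z_{e^\mp}=(\pm s_e)_+$.

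Circulations are orthogonal to tensions. So any two states of a network satisfy
$$\sum_i(x_i'-x_i)(z_i'-z_i)=0,\qquad\text{that is,}\qquad\sum_i(x_iz_i'+x_i'z_i)=\|v\|^2+\|v'\|^2.\tag1$$
Put $\gamma(a)=a-1-\ln a$, and read $w^2\gamma(v^2/w^2)$ as $v^2$ when $w=0$. Then
$$(v-w)^2\le w^2\gamma(v^2/w^2),\qquad\text{and}\qquad w^2\gamma(v^2/w^2)\le5(v-w)^2\ \text{ if }v\ge w/2.\tag2$$

A *$g$-block* has $g$ row vertices, $g$ column vertices, and $g^2$ distinct arcs $e_{pq}$ from row $p$ to column $q$. Vertices may repeat. The next lemma is an algorithmic form of the Kővári–Sós–Turán argument; compare [FM95].

**Lemma 2.1.** *Fix $g$. Given $m$ arcs on $N$ vertices with $N^{o(1)}$ colours, $O(m+N)$ operations partition all but $N^{2-1/g+o(1)}$ of them into monochromatic $g$-blocks.*

*Proof.* Split the vertices into intervals of length $N^{1/g}$. For each tail, colour, and interval of heads, cut the arcs into $g$-tuples, leaving fewer than $g$. Radix sort the tuples by colour and head sequence, and combine equal ones $g$ at a time. Each interval has at most $N$ head sequences. So each operation leaves $N^{1+o(1)}$ arcs per interval. □

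## 3 Deterministic centering with constant work per arc

### 3.1 Networks and the centering theorem

A network has $N$ vertices, polynomially many arcs, polynomially bounded data, and three kinds of arcs: *ordinary*, *pinned*, and *latent*. Theorem 1.2 needs only ordinary arcs.

A latent arc runs parallel to a two-arc path and costs at least as much. The path consists of an ordinary arc, its *stem*, and a pinned arc, its *spoke*. Each stem has at most $\log N$ latent arcs. A spoke's capacity exceeds all its feasible flows by a large power of $N$, so its upper slack is always negligible.

A stem is *hot* if $z_{e^+}\ge z_{e^-}/4$, and *cold* otherwise. While $z_{e^+}\le z_{e^-}/2$, its latent arcs have positive reduced cost. They may then be *asleep*, with zero flow, zero upper slack, and hence zero values.

Each side has a weight $\pi_i$. It is $1$ on ordinary arcs, $0$ on latent arcs, and either $0$ or at least $1$ on pinned arcs.

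**Theorem 3.1.** *There is an absolute $\delta\in(0,10^{-6}]$ with the following property. Let $\sum_i\pi_i\le M$ and $4\le L\le N^{O(1)}$. Take a state with $x_iz_i\ge\pi_i\mu/L$ and total at most $LM\mu$, whose stems are cold, whose latent arcs are asleep, and whose other arcs are interior. Let $P$ count the pinned arcs. Let $H$ bound the number of hot stems in every state with ordinary products at least $\mu/(4L)$ and total at most $N^\delta LM\mu$. Then*
$$O\big((M+N^{2-\delta/4}+N^\delta(P+H))\log L\big)$$
*deterministic operations give a state with $x_iz_i\ge\pi_i\mu$ and total $O(M\mu)$. Its sides of weight zero have negligible values. The latent arcs of its cold stems are asleep, and its non-latent arcs are interior.*

In this section $d$ is a large absolute constant, and $C$ denotes constants independent of $d$. Set
$$g=2^d,\quad\delta=1/g,\quad K=d^3,\quad R=\lceil6\log_2d\rceil,\quad J=\lceil\delta\log_gN\rceil.$$
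The recursion has levels $0,\dots,J$. Let $T_j=\sqrt g$ for $j<J$ and $T_J=N^{\delta/10}$. Given a unit $\nu_0$, put
$$\nu_j=2^{-j}\nu_0,\qquad\omega_j=\frac{\nu_j\sqrt{g/K}}{6d},\qquad\theta_j=\frac{\omega_j}{4R}.$$
Both $T_j$ and $\theta_j/\nu_j$ exceed every power of $d$ used below.

### 3.2 Rounds, stages, and steps

The procedure $\mathrm{Track}_j$ moves the values of the level-$j$ network toward *targets* $w$. Latent arcs always have target zero and negligible values.

**Proposition 3.2.** *Suppose $\|v-w\|\le\rho$ and $v\ge w/2$, and that $v_i,w_i\ge2d^{12}\nu_j$ on ordinary sides. Then $\mathrm{Track}_j(w,\rho)$ ends with $\|v-w\|\le\rho/d^6$. It has $v_i\ge w_i-4\nu_j$ on ordinary sides and $v_i\ge0.99w_i$ on pinned sides.*

$\mathrm{Track}_j$ runs $R$ *rounds* and halves $\rho$ after each. A round moves a temporary target from the current $v$ to $w$ in $T_j$ equal *stages*. Each stage calls $\mathrm{Center}_j$ with radius $\beta=2\rho/T_j$. Inside that call, $w$ denotes the temporary target.

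$\mathrm{Center}_j$ starts with $\|v-w\|\le\beta$ and $v\ge w/2$, and must reach $\|v-w\|\le\beta/2$. For $j<J$ it repeats the following *step* until then, and performs it at least once. Section 3.5 treats $j=J$.

1. *Hide.* An ordinary arc is *calm* if it is not a hot stem and $|v_i-w_i|\le\nu_j/d^2$ on both sides. At the current tension, exactly one flow $\bar f_e$ and pair of slacks $\bar z$ give it the values $w$. Let $\sigma_e=\min_i\bar x_i/\bar z_i$, and call a minimizing side *active*. Colour each calm arc by the power of two $\sigma$ with $\sigma\le\sigma_e<2\sigma$, and apply Lemma 2.1. The arcs in blocks take $(\bar f_e,\bar z)$ and become *hidden*. A hidden arc keeps its flow, and its active slack absorbs all changes of tension.

2. *Create children.* Index the rows and the columns of each block by $\{0,1\}^d$. Its *children* are new ordinary arcs joining rows that differ in one bit, and joining row $q$ to column $q$. There are at most $dg$ of them. The *path* of $e_{pq}$ changes $p$ into $q$ bit by bit from the left, then crosses to column $q$. Paths have length at most $d+1$, and each child lies on $g$ paths. Put
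$$r=\nu_j\sqrt\sigma,\qquad\chi=\frac{gr}{6d},\qquad\zeta=\frac{\chi}{Kg\sigma}.$$
A child has bounds $\pm\chi$, reduced cost zero, both slacks $\zeta$, and both targets $\sqrt{\chi\zeta}=\omega_j$. Its flow $h$ is obtained by sending each $f_e-\bar f_e$ along the path of $e$.

3. *Recurse.* Call $\mathrm{Track}_{j+1}$ with radius $d^3\beta$ on the children and the arcs that are not hidden.

4. *Lift.* Let $I_p$ and $I'_q$ be the net inflows at row $p$ and column $q$ of the final child flows $h'$. Delete the children and add
$$\phi_{pq}=(I'_q-I_p)/g-\textstyle\sum_{q'}I'_{q'}/g^2$$
to the flow of $e_{pq}$. This preserves every net inflow, and
$$\|\phi\|_\infty\le r,\qquad\|\phi\|^2\le(Cd/g)\|h'\|^2.\tag3$$

5. *Test* the guards in the level-$j$ network by the following rule.

**Guards.** Every child starts as a *guard*. The *readings* of a guard created at level $k$ are $a_i=\omega_kz_i/\zeta=\sqrt{Kg\sigma}\,z_i$. A guard tested at level $j$ *rings* if a reading has changed by at least $\theta_j$ since the current level-$j$ round began. It then stops being a guard but remains an arc.

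**Release.** When a guard rings, each hidden arc whose path contains it is *released*. A copy of that arc, with both bounds moved inward by $r$, joins all active networks below the level that hid it. The copy starts with flow $\bar f_e$ and shares the slacks of the original. It inherits any role as a guard or stem. In Step 4 the original takes the copy's flow before $\phi$ is added, which is feasible by (3).

Each active $\mathrm{Track}$ call gives a new copy, as its target, the value it would have had when that call began. Each active round uses instead its value at the start of that level's current step, or at release if no step is running. This temporary target is fixed for the rest of the round. Stored potentials supply these earlier values. The guarantee of Proposition 3.2 includes these copies.

We prove the proposition and the next four lemmas together, by induction along the execution.

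### 3.3 Guards and lower bounds

Fix an ordinary side, and let $\underline v=\min(v_i,w_i)$ at the start of a $\mathrm{Track}_j$ call. Its temporary targets will be at least $\underline v-4\nu_j$, and its values after steps at least $\underline v-7\nu_j$. A copy starts with $\hat w_i^2=w_i^2-r\bar z_i\ge w_i^2-\nu_jw_i$, so it loses at most $\nu_j$ against the temporary target. Hence the lower bound required at level $j+1$ holds, and all deeper values and targets are at least $\underline v-14\nu_j$.

In particular, $r\le d^{-12}\bar x_i$ on hidden arcs. A child created at level $k$ starts with values at least $0.9\omega_k$ (Lemma 3.4), so its values and targets stay above $\omega_k/2$.

**Lemma 3.3.** *Measure changes from the start of a $\mathrm{Track}_j$ call.*

(a) *While a child created at a level $k<j$ is a guard, its readings change by at most $\frac34\omega_j$.*

(b) *While an arc is hidden at a level $k<j$, it has $\sqrt\sigma\,|\Delta t_e|\le\nu_j/K$. If it is itself a guard, its readings change by at most $\nu_j$.*

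*In particular, every guard has $z_i\in[\zeta/2,3\zeta/2]$.*

*Proof.* The last claim is (a) with $j=k+1$. At each moment we argue from deeper levels $k$ to shallower ones.

The path of a hidden arc consists of guards. So (a) gives
$$\sqrt\sigma\,|\Delta t_e|\le\tfrac32(d+1)\omega_j/\sqrt{Kg}\le\nu_j/K.$$
Suppose the hidden arc is a guard with parameters $\omega,\zeta$. On its active side $\omega/\zeta\le3w_i/\bar z_i\le5\sqrt\sigma$. This proves (b).

For (a), the time a guard spends hidden above level $j$ contributes at most $\nu_j$. The tests bound the completed steps of the $R$ rounds by $R\theta_j=\omega_j/4$ in total. In the current step, the move to $\bar z$ contributes at most $\nu_j$ by (5) below. The recursive call contributes at most $\frac34\omega_{j+1}=\frac38\omega_j$. The sum is below $\frac34\omega_j$. At level $J$, each round contributes at most $\theta_J+\nu_J$ by Lemma 3.5. □

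Thus a hidden stem keeps $z_{e^+}\le z_{e^-}/2$, and its latent arcs can stay asleep. Also, the two targets that level $j$ gives a released side differ by at most $C\nu_j/K$.

### 3.4 Descent in one step

Let $x^0$ be the distances at the start of a $\mathrm{Center}$ call, using the initial flows of copies that join later. Define
$$D=\sum_iw_i^2\,\gamma(x_i^0z_i/w_i^2)\ge0.$$
Initially $D\le5\beta^2$ by (2). The terms of a new copy vanish at the moment that defines its target. By (1),
$$\Delta D=\sum_i(x_i\Delta z_i-w_i^2\Delta\ln z_i)\tag4$$
for the distances $x$ of *any* feasible flow.

**Lemma 3.4.** *Suppose a step starts with $\|v-w\|\le d^3\beta$. Let $E=\omega_j^2\sum_i\gamma(z_i'/\zeta)$, summed over the sides of its children at the end. Then*
$$\Delta D\le-E/2+Cd^{-6}\beta^2,\qquad\|v'-w\|^2\le Cd^4(E+d^{-6}\beta^2),$$
*and $v_i'\ge w_i-3\nu_j$ on ordinary sides. Consequently $\mathrm{Center}_j$ takes at most $d^5$ steps and keeps $D\le6\beta^2$.*

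*Proof.* *The recursive call is valid.* For a hidden arc, let $\varepsilon_e^2=\sum_{i\in e}(v_i-w_i)^2$. Its tension is unchanged by Step 1, so (1) holds for this arc alone. It reads
$$\sum_{i\in e}\big(\sqrt{x_i\bar z_i}-\sqrt{\bar x_iz_i}\big)^2=\varepsilon_e^2.$$
The two roots have product $v_iw_i$, so each is within $2\varepsilon_e$ of $w_i$. Therefore
$$|z_i/\bar z_i-1|\le C\varepsilon_e/w_i,\qquad|f_e-\bar f_e|\le C\sqrt\sigma\,\varepsilon_e.\tag5$$
It follows that $|h|\le C\chi/d$, so children start with values at least $0.9\omega_j$. Their squared error is at most $2\|h\|^2/(Kg\sigma)\le(Cd/K)\sum_e\varepsilon_e^2$ per block. The subnetwork thus starts within distance $d^3\beta$ of its targets.

Use hats for the final subnetwork, copies included. Proposition 3.2 gives $\|\hat v'-\hat w\|\le d^{-3}\beta$. Let $\hat D$ be the analogue of $D$ for this call. Applying (4) with the final flow, and then (2), gives
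$$\Delta\hat D\le5d^{-6}\beta^2,\qquad\hat D'\le6d^6\beta^2.\tag6$$

*Descent.* The slacks $\bar z$ minimize an arc's terms of $D$ at fixed tension, so Step 1 does not increase $D$. Measure changes from that point, and compare (4) for $D$ and $\hat D$.

Arcs common to both networks contribute equally. A block arc contributes $(\bar f_e-f_e)\Delta t_e+\sum_iw_i^2\gamma(z_i'/\bar z_i)$ to $\Delta D$. The children contribute $-h^T\Delta t+E$ to $\Delta\hat D$, and a copy contributes $\sum_i\hat w_i^2\gamma(z_i'/\bar z_i)$. The linear terms agree by the choice of $h$. Hence
$$\Delta D-\Delta\hat D=\sum_{\text{still hidden}}w_i^2\gamma(z_i'/\bar z_i)+\sum_{\text{released}}(w_i^2-\hat w_i^2)\gamma(z_i'/\bar z_i)-E.$$
The paths of still-hidden arcs consist of guards, whose slacks are within a factor two of $\zeta$. Cauchy–Schwarz along these paths gives
$$\sum_{\text{still hidden}}\sigma(\Delta t_e)^2\le(d+1)g\sum_{\text{guards }c}\sigma(\Delta t_c)^2\le(Cd/K)E.\tag7$$
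So the first sum is at most $E/2$. The second is at most $2d^{-12}\hat D'$. Now (6) bounds $\Delta D$.

*The new error.* A side of a child satisfies
$$\omega_j|h'|/\chi\le C\big(|\hat v_i'-\omega_j|+\omega_j\gamma(z_i'/\zeta)^{1/2}\big).$$
This follows from $\hat x_i'=\hat v_i'^2/z_i'$ when the bracket is a small fraction of $\omega_j$, and from $|h'|\le\chi$ otherwise. With (3) we get
$$\sum_e\phi_e^2/\sigma\le CdK(E+d^{-6}\beta^2).\tag8$$
A still-hidden side has $|v_i'-w_i|\le|\phi_e|/\sqrt\sigma+C\sqrt\sigma|\Delta t_e|\le2\nu_j$. The squares of these errors are bounded by (7) and (8).

A released side has $v_i'^2=\hat v_i'^2+(r\pm\phi_e)z_i'$ and $w_i^2=\hat w_i^2+r\bar z_i$. Replace $\hat v_i'$ by $\hat w_i$, then $z_i'$ by $\bar z_i$, then $\phi_e$ by zero. For the middle replacement use $r\bar z_i\le2d^{-12}\hat w_i^2$ and $(\sqrt a-\sqrt{a'})^2\le\min\{|a-a'|,(a-a')^2/a\}$. This gives
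$$(v_i'-w_i)^2\le C\big[(\hat v_i'-\hat w_i)^2+d^{-12}\hat w_i^2\gamma(z_i'/\bar z_i)+\phi_e^2/\sigma\big].$$
Sum this using (6) and (8). All other sides keep their values from the subnetwork, so the error bound follows. Finally, a released side has $v_i'\ge\hat v_i'\ge w_i-\nu_j-4\nu_{j+1}=w_i-3\nu_j$.

*The number of steps.* Over at most $d^5$ steps, $D\le6\beta^2$ and $\sum E\le12\beta^2$. So every such step meets the hypothesis. If $d^5$ steps were taken, one would have $E\le12d^{-5}\beta^2$. That step ends with $\|v'-w\|^2\le C\beta^2/d\le\beta^2/4$. □

### 3.5 The deepest level

Let $\bar m\ge\beta^2/\nu_J^2$ bound the number of arcs at level $J$, counting released copies and the latent arcs of all stems present. Section 3.7 supplies $\bar m$. Its bound on releases holds up to the first moment at which $\bar m$ would be exceeded, so that moment never occurs.

**Lemma 3.5.** *$\mathrm{Center}_J$ can be run in $(\bar m+N)N^{o(1)}$ operations, ending with $v-w$ negligible and $v\ge0.99w$. It keeps $D\le C\beta^2$, and rings each guard before it passes its threshold by more than $\nu_J$. At most $N^{o(1)}\beta^2/\theta_J^2$ guards change a reading by $\theta_J/3$ during the call.*

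*Proof.* *A smooth objective.* Put $p_0=\beta/(\sqrt{\bar m}\log^2N)$. Run epochs $\eta=1,\frac12,\frac14,\dots$ until $\eta$ is negligible. In an epoch, let $\Phi_e(t)$ be the minimum, over the slacks of $e$ at tension $t$, of its terms in
$$D-(\eta p_0)^2\sum_i\ln z_i.$$
We always use the minimizing slacks. Put $\Phi(y)=\sum_e\Phi_e(t_e)$. While $\Phi\le C\beta^2$, the ranges in Section 3.7 give $|\ln z_i|=O(\log^2N)$. Hence $|\Phi-D|\le\eta^2\beta^2$.

Let $q_i^2=w_i^2+(\eta p_0)^2$ and $q_e=\min_{i\in e}q_i$. The minimizer defines a flow $\bar f_e$ by $\bar x_i=q_i^2/z_i$. Differentiation gives
$$\Phi_e'=\bar f_e-f_e^0,\qquad\sigma_e:=\Phi_e''=\Big(\sum_{i\in e}z_i^2/q_i^2\Big)^{-1}.$$
The derivatives of the two slacks have absolute values summing to one. So $\sigma_e^{-1/2}$ is $(1/q_e)$-Lipschitz in $t$. Integrating twice gives, for $\lambda=\sqrt{\sigma_e}\,|\Delta t|$,
$$\Phi_e(t+\Delta t)\ge\Phi_e(t)+\Phi_e'(t)\Delta t+\tfrac14\min\{\lambda^2,q_e\lambda\}.\tag9$$
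For a guard we also have $|\mathrm da_i|\le5\sqrt{\sigma_e}\,|\mathrm dt|$.

*Prices.* Give price $p_e=p_0+\theta_J$ to a guard whose reading, when last examined, had changed by at least $\theta_J/6$ in this call. All other arcs have price $p_0$. Then $\eta p_e\le q_e$. By $D\le C\beta^2$ and (2), at most $C\beta^2/\theta_J^2$ guards have the higher price at one time. So $\sum_ep_e^2\le C\beta^2$.

*An epoch.* Run Tool (B) with capacities $p_e\sqrt{\sigma_e}$, gradient $\nabla\Phi$, and $\xi=\eta p_0^2/(\kappa\log N)$. Examine every arc when the epoch starts and whenever it is reported. Examining an arc refreshes its data and tests it if it is a guard. At the start of the call, test each guard before installing its minimizing slacks. Insert released copies and their latent arcs immediately. Toggle while the ratio $G(S)/U$ is at most $-\eta/(400\kappa)$.

Between examinations, $\sqrt{\sigma_e}|\Delta t_e|\le C\eta p_0/(\kappa\log N)$. So $\sigma_e$ changes by a factor $1+o(1)$, and readings change by less than $\nu_J$. The stored derivative of an arc errs by $o(\eta/\kappa)$ times its capacity. Each toggle therefore decreases $\Phi$ by at least $\eta\xi/(800\kappa)$.

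When the epoch ends, every $\Delta y$ satisfies
$$|\nabla\Phi^T\Delta y|\le\frac\eta{200}\sum_ep_e\sqrt{\sigma_e}\,|\Delta t_e|.\tag{10}$$
Together with (9), this gives $\Phi-\min\Phi\le\sum_e(\eta p_e)^2\le C\eta^2\beta^2$.

An inserted arc adds terms to $D$ that are nonnegative and currently zero. Insertions and the change of $\eta$ thus add only $C\eta^2\beta^2$ to $\Phi$, and to the decrease available in an epoch. This proves $D\le C\beta^2$. It also bounds the toggles per epoch by $C\kappa\eta\beta^2/\xi=\bar mN^{o(1)}$.

*Moving guards.* Summed over all toggles, $\sum_ep_e\sqrt{\sigma_e}|\Delta t_e|\le C\kappa\beta^2$. Moving a reading from distance $\theta_J/4$ to distance $\theta_J/3$ uses $\theta_J^2/C$ of this sum. The first choice of slacks moves at most $C\beta^2/\theta_J^2$ readings by $\theta_J/4$, by the bound on $D$. Later changes of $\eta$ move a reading by less than $\nu_J$ in total. This proves the count.

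*The flow.* By (10) and the max-flow min-cut theorem, the final $\nabla\Phi$ can be routed with at most $\eta p_e\sqrt{\sigma_e}/200\le\bar x_i/200$ on each arc. Find this routing by Tool (A) and subtract it from $\bar f$. The result is feasible and has the stated values. Finally, reroute the negligible flow on each latent arc of a cold stem along the stem and spoke, and put that arc to sleep. □

### 3.6 Counting rings

**Lemma 3.6.** *During a level-$j$ round of radius $\rho$, at most $C_1\rho^2/\theta_j^2$ guards ring, where $C_1$ is independent of $d$.*

*Proof.* Write $T=T_j$. Measure readings from the start of the stage, or from the moment defining the target of a new copy. By $D\le C\beta^2$ and (2), the readings of the current guards have changed by at most $C\beta$ in Euclidean norm after each step. At level $J$ this holds at all times.

Consider a guard that rings in a level-$j$ test. Before its release, if any, it moved by at most $2\nu_j$. So one of two things happened.

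- Its net changes over the completed stages sum to at least $\theta_j/3$. By the triangle inequality, at most $C(T\beta)^2/\theta_j^2$ guards do this.
- It moved by $\theta_j/3$ within one stage. At most $CTd^5\beta^2/\theta_j^2$ guards do this if $j<J$, and at most $TN^{o(1)}\beta^2/\theta_J^2$ if $j=J$.

Since $\beta=2\rho/T$, these counts total at most $C\rho^2/\theta_j^2$. The at most $Td^5$ recursive calls add $CC_1d^{11}T^{-1}\rho^2/\theta_j^2$ rings by induction. This is less than half the claimed bound. □

*Proof of Proposition 3.2.* Each stage moves the target by at most $\beta/2$, and increases each coordinate by a factor of at most $1+1/T_j$. So every $\mathrm{Center}_j$ call has valid input.

At the end of a round, the temporary and true targets differ only on copies released in that round. Each ring releases at most $g$ arcs. The squared distance between the two target vectors is therefore at most
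$$C_1\frac{\rho^2}{\theta_j^2}\cdot g\cdot\frac{C\nu_j^2}{K^2}\le\frac{CR^2}{d}\rho^2\le\frac{\rho^2}{16}.$$
The round thus ends within $\beta/2+\rho/4\le\rho/2$ of $w$. Its ordinary values are at least $w_i-3\nu_j-C\nu_j/K\ge w_i-4\nu_j$. Pinned arcs take their values from the last call at level $J$. □

### 3.7 Work and finite arithmetic

*Proof of Theorem 3.1.* *The calls.* Maintain $\lambda$ with $v_i\ge\lambda\sqrt{\pi_i}$, starting from $\lambda=\sqrt{\mu/L}$. Each $\mathrm{Track}_0$ call uses $\nu_0=\lambda/(8d^{12})$.

First use the targets $\max\{v_i,2\lambda\sqrt{\pi_i}\}$. Each call multiplies $\lambda$ by $1.9$ and adds $O(\lambda\sqrt M)$ to $\|v\|$. Stop when $\lambda\ge\sqrt{L\mu}$, so that $\|v\|=O(\lambda\sqrt M)$. Then use the targets $\frac12\lambda\sqrt{\pi_i}$ repeatedly, finishing with $1.1\sqrt{\pi_i\mu}$. There are $O(\log L)$ calls. Each has radius $\Theta(\lambda\sqrt M)$, so $(\rho/\nu_0)^2=O(M)$. Proposition 3.2 and Lemma 3.5 give the stated output.

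*Hot stems.* Pause at the start of any step and apply Step 4 at all active levels, deepest first. This gives a state of the input network with the current slacks. By Section 3.3, its ordinary products are at least $\mu/(4L)$.

The children of a block have smaller total squared target than its arcs. So targets and starting states at level $j$ have total at most $C^{j+1}LM\mu$. Lifting at most doubles a hidden product. It adds at most $2rz_i'\le\hat x_iz_i'$ to a released product, where $\hat x_i$ is the copy's initial distance. By (1), these additions sum to at most the starting total plus the current total. The lifted state therefore has total $C^JLM\mu\le N^\delta LM\mu$. So at most $H$ stems are hot.

*Precision.* By (1), one call widens the range of distances and slacks by at most a polynomial factor. Numbers at level $j$ thus have $O((j+1)\log N)$ bits, and an operation costs $(j+1)^{O(1)}$ word operations. Each level stores flows on a dyadic grid with exact conservation. When a call returns, round its circulation to the caller's grid outside a spanning forest of non-latent arcs, and solve for the forest arcs. Round the potentials too. All these errors are negligible.

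*Sizes.* The ratio $(\rho/\nu_j)^2$ shrinks by a factor $16d^6/g\le g^{-0.9}$ per level. Let $m_j$ bound the number of non-latent arcs at level $j$. Level $j+1$ receives:

- at most $(d/g)m_j$ children;
- $O(Mg^{-0.9(j+1)})$ arcs that are far from their targets or are released (Lemma 3.6);
- $N^{2-\delta+o(1)}$ arcs left over by Lemma 2.1;
- at most $P+H$ pinned arcs and hot stems.

Hence $m_j=O(Mg^{-0.9j}+P+H)+N^{2-\delta+o(1)}$, and we may take $\bar m=O(m_J\log N)$.

A call above level $J$ makes at most $R\sqrt g\,d^5\le g^{0.55}$ recursive calls, and $g^J=\Theta(N^\delta)$. One $\mathrm{Track}_0$ call therefore costs
$$\sum_{j<J}g^{0.55(j+1)}(j+1)^{O(1)}\,O(m_j+N)+N^{0.65\delta+o(1)}(m_J+N).$$
This is $O(M+N^{2-\delta/4}+N^\delta(P+H))$. □

## 4 Compressing arcs that are far from capacity

From now on $m$ is an upper bound on the number of input arcs, with $n^{2-2\epsilon}\le m\le n^2$. Let $L$ be a fixed power of $\log n$, and put
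$$\Theta=n^{1/1000},\qquad\alpha=\Theta^{-1/10},\qquad\Lambda=Ln^2\log n/m.$$
Choose $\epsilon$ so small that every fixed power of $\Lambda$ below is at most $n^{\delta/100}$. A set of arcs is *sparse* if it has size $O(n^2\Theta^{-1/5})$.

**Lemma 4.1.** *Let $f$ be interior and feasible, with $\operatorname{gap}(f,y)\le Lm\mu$. Suppose the arcs consist of a sparse set and a set $\mathcal O$ of at most $m$ arcs with*
$$u_es_e\ge\Theta\mu,\qquad\mu/L\le f_es_e\le\sqrt\Theta\,\mu.$$
*Then $O(m\log\Lambda)$ deterministic operations give an interior feasible $f'$ and potentials $y'$ with gap $O(m\alpha\mu)$. Arcs outside $\mathcal O$ contribute negligibly to this gap. All but a sparse subset of $\mathcal O$ satisfy $f_e's_e'\ge\alpha\mu/2$ and $f_e'\le u_e/2$.*

*Proof.* *Records and names.* Let $k=\Theta(\log n/\log\Lambda)$ be a power of two, with a small implied constant. Split the vertices into intervals of length $\Lambda^2$. Partition $\mathcal O$ into *records* of at most $k$ arcs. The arcs of a record have one tail, heads in one interval, and capacities within a factor two. There are $m/k+O(n^2\log n/\Lambda^2)=O(m/k)$ records. For a record, let $\bar u=\Lambda^{-3}\min_eu_e$.

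The *name* of a record lists its interval, its heads, and floating-point estimates $\tilde s_e$ with $\tilde s_e\le s_e\le(1+\Lambda^{-9})\tilde s_e$. Apart from the interval, a name has $O(k\log\Lambda)$ bits. We choose $k$ so that there are at most $n^{1+\delta/20}$ names.

*The invariant.* Set $\mu_0=\mu$ and $\mu_{\tau+1}=\max\{\mu_\tau/\Lambda,\alpha\mu\}$. It takes $O(k)$ *phases* to reach $\alpha\mu$. Records start *live* and may be *dissolved*. At time $\tau$ there is a feasible flow with gap at most $\Lambda m\mu_\tau$ in which each live record satisfies
$$f_es_e\ge\mu_\tau/\Lambda,\qquad u_es_e\ge\sqrt\Theta\,\mu,\qquad\sum_ef_e\le\bar u/2.\tag{11}$$
This holds at time $0$. Flows outside live records are stored explicitly. For live records we store only the sum over each record, and the sum over each position of each name.

*The network of a phase.* Work with reduced costs. Add a vertex for each name in use, and let $\lambda$ be half its least estimate. This vertex has one spoke to each listed head, of cost $\tilde s_e-\lambda$. Each live record gets a stem from its tail to its name, of cost $\lambda$ and capacity $\bar u$. The arcs of the record become latent arcs of this stem, with their true costs and capacities $u_e-\bar u$. All other arcs are pinned, with weight zero.

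Stems and spokes carry the stored sums. Each stem gets upper slack $\mu_\tau/\bar u$. It is cold, because $\bar u\lambda\ge\sqrt\Theta\,\mu/(6\Lambda^3)$. If $t$ records share a name, give each of its spokes lower weight $\lceil t/k\rceil$ and upper weight zero.

Apply Theorem 3.1 with $M=\Theta(m/k)$ and parameter $k\mu_{\tau+1}$. By (11), its ratio parameter can be $\Lambda^{O(1)}$. The starting total is $O(\Lambda m\mu_\tau)$.

*Few stems are hot.* Take any state of this network with total $\Gamma$ and stem products at least $\mu_\tau/\Lambda^{O(1)}$. By (1), the sum of stem flows times their $\lambda$ is $O(\Gamma+\Lambda m\mu_\tau)$. So at most
$$\Lambda^{O(1)}\Theta^{-1/4}(m+\Gamma/\mu_\tau)\tag{12}$$
stems carry $\bar u\Theta^{-1/4}$ or more. A hot stem that carries less has upper product at least $\bar uz_{e^-}/8\ge\Theta^{1/4}\mu_\tau/\Lambda^{O(1)}$. So (12) also bounds the number of hot stems.

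Since $N\le2n^{1+\delta/20}$, both $H$ and $P$ are $O(n^2\Theta^{-1/5})$, given the count of dissolved records below. The call costs $O((m/k+n^{2-\delta/10})\log\Lambda)$. All phases together cost $O(m\log\Lambda)$.

*The new gap.* Decompose the resulting flow through each name into stem–spoke paths, in any way. Give each path's flow to the corresponding original arc, and add its latent flow. This flow is feasible.

Let $\ell_e$ be the sum of the lower slacks of the stem and spoke of $e$. Its new reduced cost satisfies $s_e\le\ell_e+\Lambda^{-9}\tilde s_e$, where $\tilde s_e$ is the old estimate. The path flows times $\ell_e$ sum to $O(m\mu_{\tau+1})$. By (1), the path flows times $\tilde s_e$ sum to $O(\Lambda m\mu_\tau)$. So the arcs with $s_e\ge0$ contribute $O(m\mu_{\tau+1})$ to the gap.

If $s_e<0$, the latent arc has negligible values, so $e$ contributes at most $\bar u|s_e|$ plus a negligible amount. By (1), these arcs have $\sum(u_e-\bar u)|s_e|=O(\Lambda m\mu_\tau)$. As $\bar u\le\Lambda^{-3}u_e$, the whole gap is $O(m\mu_{\tau+1})$.

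*Restoring the invariant.* Dissolve each record whose stem is hot or carries more than $\bar u/2$. In the other records $s_e\ge\frac23\ell_e$. Compute their new names as described below. Reserve the flow $\mu_{\tau+1}/(2\tilde s_e)\le\mu_{\tau+1}/\ell_e$ for each of their arcs, now using the new estimates. These reserves fit, with constant-factor room, because stems have product at least $k\mu_{\tau+1}$ and spokes at least $t\mu_{\tau+1}$. Give the dissolved arcs tiny positive reserves.

Any decomposition containing these reserves has $f_es_e\ge\mu_{\tau+1}/2$ on the remaining records. Such a decomposition exists whether or not the names have been computed. So (1) gives, for $\tau_0\le\tau$ and the arcs of the records remaining at time $\tau$,
$$\sum_e\frac{s_e(\tau_0)}{s_e(\tau)}\le2\Lambda^2m\,\frac{\mu_{\tau_0}}{\mu_\tau}.\tag{13}$$

Also dissolve each record with $\min u_e\cdot\min\tilde s_e<\sqrt\Theta\,\mu$. One of its reduced costs has fallen by a factor $\sqrt\Theta/3$ since time $0$. By (13) there are at most $6\Lambda^2m/(\alpha\sqrt\Theta)$ such records. Together with (12), this shows that the arcs dissolved over all phases form a sparse set.

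To compute the new sums, group the live records by their old and new names. Each dissolved record forms its own group. Assign the reserves to each group, then match the remaining stem and spoke flows greedily at each old name. Within a group, the remainder is implicitly shared in proportion to each record's surplus. This takes $O(1)$ work per record and $O(k)$ per group, and restores (11). In the last phase use single-record groups, which makes every flow explicit.

*Maintaining the names.* For $0\le h\le\log_2k$, cut each record into nested pieces of $k/2^h$ arcs. At times divisible by $2^h$, give every such piece a name with relative error at most $\Lambda^{-10\cdot2^h}$. These names again have $O(k\log\Lambda)$ bits besides the interval. The top level is computed directly. Level $0$, scaled down slightly, gives the names used above.

A level-$h$ name at time $\tau$ is assembled from the level-$(h+1)$ names of its two halves. These date from a time $\tau_0\ge\tau-2^h$. Let $\Delta y$ be the change of potentials since then.

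1. For each distinct old name, compute $o_e=\tilde s_e-\Delta y_{\mathrm{head}(e)}$ and $o_{\min}=\min_eo_e$.
2. For each half, round $a=o_{\min}+\Delta y_{\mathrm{tail}}$ to relative precision $\Lambda^{-12\cdot2^h}$.
3. Radix sort the halves by name and rounded $a$. For each distinct pair, form the estimates $a+(o_e-o_{\min})$.

Suppose all these estimates are at least $\Lambda^{-7\cdot2^h}\tilde s_e$. Then both summands are nonnegative, and the estimates have the required accuracy. Otherwise some reduced cost has fallen by a factor $\Lambda^{6\cdot2^h}$. By (13) this affects at most $2m/\Lambda^3$ halves, which we recompute directly. Over the run these recomputations cost $O(mk^2/\Lambda^3)=O(m)$.

Level $h$ has $O(2^hm/k)$ pieces and is updated $O(k/2^h)$ times, at constant cost per piece. The work on distinct names is $o(m)$. The $O(\log\log n)$ levels therefore cost $O(m\log\Lambda)$. □

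## 5 Sampling the remaining arcs

Call $(f,y)$ *$\mu$-good* if $f$ is interior and feasible, $\operatorname{gap}(f,y)\le Lm\mu$, and every arc outside a sparse set satisfies
$$\min\{f_e,u_e-f_e\}\ge\frac{\mu u_e}{L(u_e|s_e|+\mu)}.\tag{14}$$

**Lemma 5.1.** *In a graph without parallel arcs, $O(m\log\Lambda)$ operations turn a $\mu$-good pair into an $\alpha\mu$-good pair, with $L$ replaced by a larger fixed power of $\log n$. The failure probability is at most any prescribed inverse polynomial.*

*Proof.* Put $\mu'=\alpha\mu$. Replace $c$ by $s$, so that $y=0$, and reverse arcs so that $c\ge0$. Call an arc *exceptional* if it violates (14) or has $f_ec_e>\sqrt\Theta\,\mu$. These arcs form a sparse set. Let $\mathcal O$ contain the other arcs with $u_ec_e\ge\Theta\mu$. The rest are *free*, and satisfy
$$u_ec_e<\Theta\mu,\qquad\min\{f_e,u_e-f_e\}\ge u_e/(2L\Theta).\tag{15}$$
Treat each of the $O(\log n)$ classes of free arcs with $u_e\in[U,2U)$ as follows.

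*Clusters.* Sample the class at rate $\Theta^{-2}$, add $n/\Theta^2$ loops at every vertex, and apply Tool (C) with $\phi=1/\Theta$. By a Chernoff bound over all $n^n$ partitions, only $\widetilde O(n^2/\Theta)$ arcs of the class join different clusters. Make those exceptional. Inside the clusters, let $X$ be the sampled arcs and $F$ the others.

Every cut of a cluster has at least $n/\Theta^3$ arcs of $X$ per vertex on its smaller side. So any demand $q$ that sums to zero on each cluster can be routed on $X$, ignoring directions, with at most
$$\Theta^3\|q\|_\infty/n\tag{16}$$
on each arc. Tool (A) finds such a routing.

*A second sample.* Put $p=n^{-1/10}$ and $\eta=n^{-1/20}$. Sample $Y\subseteq F$ at rate $p$. For a vector $\varphi$ on $F$, write $\tilde\varphi=\varphi\mathbf 1_Y/p$. With high probability the samples have total size at most $2pm$, and the following hold.

1. $\|B^T(\tilde f-f|_F)\|_\infty\le\eta nU$.
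2. For each vertex set $S$, the capacities entering $S$ under $u|_F$ and under $\tilde u$ differ by at most $\eta nU|S|$. The same holds for the capacities leaving $S$.
3. Fix monotone functions $\varphi_e:\mathbb R\to[-1,1]$. For all potentials, the vector $\varphi=(\varphi_e(t_e))_e$ satisfies $|\mathbf 1^T(\tilde\varphi-\varphi)|+\|B^T(\tilde\varphi-\varphi)\|_1=O(\eta n^2)$.

For the first two, Hoeffding's inequality gives exponents $\Omega(n^{0.7})$ per vertex and $\Omega(n^{0.7}|S|)$ per set. For the third, round each $\varphi_e$ to multiples of $\eta$. The rounded vector is determined by a face of an arrangement of $n^{O(1)}$ hyperplanes in $\mathbb R^n$, so it takes $n^{O(n)}$ values. The $\ell_1$ norm is a maximum over $2^n$ sign vectors. Each resulting event has Hoeffding exponent $\Omega(n^{1.6})$. We use the third property for $O(1)$ families fixed before $Y$ is drawn.

*The sampled instance.* From now on let $\varphi_e(t)\in(0,u_e)$ be the increasing function defined by
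$$\frac{\mu'}{\varphi_e}-\frac{\mu'}{u_e-\varphi_e}=c_e-t.$$
Delete $F$. For each $e\in Y$, add $1/\eta$ parallel *pieces* of capacity $\eta u_e/p$. The $i$th piece has cost $\varphi_e^{-1}((i-\frac12)\eta u_e)$. Summed over the pieces of $e$, capacity times $|\text{cost}-c_e|$ is $O(\mu'\log n/p)$. So replacing all piece costs by $c_e$ changes any cost or dual value by $\widetilde O(m\mu')$.

Spread $\tilde f_e$ evenly over the pieces, and correct the imbalance on $X$. By property 1 and (16), each correction is at most $\eta\Theta^3U$, far below the margin in (15). By property 3, the cost on $F\cup X$ changes by $\widetilde O(m\mu')$, and the gap is $\widetilde O(m\mu)$. Here and below we use $\sqrt\eta\,\Theta^4n^2\mu=o(m\mu')$.

After doing this for every class, apply Lemma 4.1 with a larger $L$. Let $y$ be the resulting potentials, and $\psi_e$ the total flow on the pieces of $e$. Write $\varphi=(\varphi_e(t_e))_e$. The pieces have negligible gap, so
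$$|\psi_e-\tilde\varphi_e|\le2\eta u_e/p\qquad(e\in Y).\tag{17}$$

*The dual value.* Apply (1) to the first and last states of the sampled instance. With (15), this gives $\sum_{e\in X}U|t_e|=\widetilde O(\Theta n^2\mu)$.

Write $u_e(t_e-c_e)_+$ as $u_e(t_e)_+$ plus a monotone function with values in $[-\Theta\mu,0]$. Property 3 controls the sampling error of the second part. Within a cluster, the first part sums to the integral of the capacity entering the upper level sets of $y$. Apply property 2 to the smaller side of each level cut, and then the expansion of $X$. The error is at most $\eta\Theta^3\sum_XU|t_e|$. So the dual values of $y$ in the true and sampled instances differ by $\widetilde O(m\mu')$.

*The flow.* Let $q=B^T\psi$. By (17) and property 3, $\|q-B^T\varphi\|_1=O(\eta n^2U)$. Call a vertex *bad* if its entry of this vector exceeds $\sqrt\eta\,nU$ in absolute value. There are $O(\sqrt\eta\,n)$ bad vertices.

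Join every vertex to an extra vertex by arcs of capacity $\eta nU$ in both directions. By property 2, these arcs together with $F$ satisfy all cut conditions for the demand $q$. Hence some $f^\dagger$ on $F$, within the true bounds, has $\|q-B^Tf^\dagger\|_\infty\le\eta nU$.

Use $f^\dagger$ on arcs with a bad endpoint and $\varphi$ elsewhere. The imbalance is then $O(\sqrt\eta\,nU)$ at every vertex, because a vertex has only $O(\sqrt\eta\,n)$ arcs to bad vertices. Tool (A) finds a flow with this property, since only $O(\sqrt\eta\,n^2)$ arcs are variable. Route the imbalance on $X$, using (16). Keep the output of Lemma 4.1 on all other arcs, and call the result $f^\circ$.

The flow $f^\circ$ meets all demands. By (15), (17), and property 3, its cost is within $\widetilde O(m\mu')$ of the cost of the sampled solution. It can violate bounds only on $X$, by $O(\sqrt\eta\,\Theta^3U)$. By (15), the flow $f'=(1-\alpha)f^\circ+\alpha f$ is therefore interior and feasible.

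The costs of $f^\circ$ and $f$ exceed the true dual value of $y$ by at most $\widetilde O(m\mu')$ and $\widetilde O(m\mu)$, respectively. So $\operatorname{gap}(f',y)=\widetilde O(m\mu')$. Condition (14) for $\mu'$ holds on the arcs of $F$ without a bad endpoint, by the definition of $\varphi$. It holds on all but a sparse subset of $\mathcal O$ by Lemma 4.1. The remaining arcs form a sparse set.

Outside Lemma 4.1, the work is $O(m)$ plus calls to Tools (A) and (C) that cost $n^{2+o(1)}/\Theta=o(m)$. □

## 6 Initialization and exact output

**A feasible midpoint.** We use the standard hub construction, as do [Ste26, Wic26]. Report crossed bounds or a nonzero total demand. Shift lower bounds to zero, and settle loops and zero-capacity arcs directly. Let $q=b-B^Tu/2$. Add a hub with an arc of capacity $2+2(q_v)_+$ to each vertex $v$, and an arc of capacity $2+2(-q_v)_+$ from it. These arcs cost $1+\sum_e|c_e|$. The midpoint of all bounds is now feasible.

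An optimum with no hub flow solves the input. Otherwise, let $S$ be the set reachable, along residual input arcs, from the vertices that send flow to the hub. No vertex of $S$ receives flow from the hub, since that would give a negative residual cycle. Input arcs leaving $S$ are saturated and those entering it are empty, yet $S$ still sends flow to the hub. So $S$ is a violated cut.

Below, $n$ includes the hub. Rounding along cycles is standard [KP15], and rounding shifted potentials appears in [Ste26].

**Lemma 6.1.** *Given feasible $f$ with $\operatorname{gap}(f,y)<1/n$, an integral optimum and an integer dual certificate can be found in $O(m+n^{1.7})$ deterministic operations.*

*Proof.* Apply Lemma 2.1 with $g=2$ to the fractional arcs. Each block carries the circulation $e_{11}-e_{12}+e_{22}-e_{21}$. Move along it, in a direction that does not increase cost, until one arc is integral. While more than $n^{1.6}$ arcs are fractional, each pass removes a constant fraction of them. Round the rest optimally, between floor and ceiling, by Tool (A).

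The gap is still below $1/n$, so every residual arc has reduced cost greater than $-1/n$. The fractional parts of $y$ leave an empty interval of length at least $1/n$ on the unit circle. Shift $y$ so that they all lie in $[0,1-1/n]$, and round down. Every residual reduced cost is now an integer greater than $-1$, hence nonnegative. □

## 7 Proof of the main result

*Proof of Theorem 1.2.* Start at the midpoint with $y=0$ and slacks $z_{e^\mp}=1+(\pm c_e)_+$. All products lie between $1/2$ and $n^{O(1)}$. Apply Theorem 3.1 with only ordinary arcs, $\mu=n^{-4}$, and $L=n^{O(1)}$. This takes $O((m+n^{2-\delta/4})\log n)$ operations and leaves a gap below $1/n$. Finish with Lemma 6.1. □

*Proof of Theorem 1.1.* Replace $m$ by the larger of $n^{2-2\epsilon}$ and the augmented arc count. The midpoint with $y=0$ is $\mu$-good for $\mu=1+\max_eu_e|c_e|$. Since $\alpha=n^{-1/10000}$, a constant number of applications of Lemma 5.1 brings the gap below $1/n$. So $L$ remains a fixed power of $\log n$, and
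$$\log\Lambda=O\big(\log(2n^2\log n/m)\big).$$
Lemma 6.1 and the hub construction give the output. The work is $O(m\log\Lambda)$, which is $O(n^{2-\epsilon})$ when $m=n^{2-2\epsilon}$.

Stop with FAIL if the operation bound or an operand range is exceeded. Before returning, check feasibility and complementary slackness, or the violated cut, in $O(m+n)$ integer operations. Return FAIL if the check fails. A union bound over the constantly many applications of Lemma 5.1 gives failure probability at most $n^{-c_0}$. □

*Proof of Corollary 1.3.* Direct all edges from left to right, with unit supplies and demands and capacity $n^2$. Add the same integer to every cost so that all costs are positive and within a factor two. Start from $f_e=2/n$, $y=0$, and $\mu=\min_ef_ec_e$.

Every feasible flow has $f_e\le1$. So $f_es_e\ge\mu/L$ already implies $u_es_e\ge\Theta\mu$. By the gap bound, the arcs with $f_es_e>\sqrt\Theta\,\mu$ form a sparse set. Hence Lemma 4.1 applies initially, and applies again to its own output with $\mu$ replaced by $\alpha\mu$. No sampling is needed.

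After a constant number of applications, Lemma 6.1 gives a perfect matching and integer potentials. No arc is saturated, so $y_j-y_i\le c_{ij}$ on every edge, with equality on the matching. Removing the added constant from the potentials on the right gives the dual for the original costs. The work is $O(n^2\log\log n)$. □
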